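# Global Optimality of Policy Gradient Methods Without Closure Under Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhandari and Russo showed that the policy gradient objective has no suboptimal stationary points if the policy class is closed under policy improvement and every policy iteration problem is itself free of suboptimal stationary points. We prove a strictly more general theorem. In its main new case, these two properties are needed only at *optimal* cost-to-go functions, provided they persist over a convex family of costs that can tilt the gradient in every direction. For such families we also obtain a necessary and sufficient condition, a gradient dominance inequality, and a bound under approximate realizability. The results cover threshold policies in monotone Markov decision processes, where both earlier hypotheses can fail, and echelon base-stock policies in a serial inventory system.

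## 1 Introduction

Policy gradient methods minimize a discounted cost $\ell(\theta)$ by local search over policies $\pi_\theta$. The policy class is often chosen because a structural theorem says that it contains an optimal policy. This property, called *realizability*, does not make local search safe. Bhandari and Russo (2024) give a realizable two-state problem with a bad local minimum.

Their main theorem excludes such points under two conditions. A policy iteration step from *any* policy in the class must stay in the class, and the single-period problem defining that step must have no suboptimal stationary points. Classical structural theorems often do not deliver this. They show that the optimal cost-to-go function is monotone or convex, and a poor policy's cost-to-go function may be neither.

**Example 1.** Let the state be $x\in[0,1]$, with uniform initial distribution and discount factor $\gamma\ge1/2$. Let $f_0,f_1$ be Lipschitz densities supported on $[0.6,0.7]$ and $[0.8,1]$, and put $\psi(x)=\min\{1,10x\}$. Action 0 costs $x-0.2$ and draws the next state from $(1-\psi(x))f_0+\psi(x)f_1$. Action 1 is free and draws it from $f_1$. The policy $\pi_\theta$ takes action 1 when $x>\theta$.

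At $\theta=0.75$, the cost-to-go is $0$ on the support of $f_1$ and $x-0.2$ on the support of $f_0$. Hence
$$Q(x,0)-Q(x,1)=x-0.2+\gamma(1-\psi(x))u,\qquad u=\int(x-0.2)f_0(x)\,dx>0.4 .$$
This is positive near $0$, negative at $0.1$, and positive beyond $0.2$. The improved policy is therefore not a threshold policy. The single-period objective also has a strict local maximum at the first sign change. Both conditions fail.

Example 1 satisfies the textbook hypotheses for optimality of monotone policies. We will see that, under mild smoothness and coverage assumptions, no problem of that kind has a suboptimal stationary point.

### 1.1 Our Contribution

A structural theorem usually holds for a whole convex family of costs. Threshold policies, for instance, remain optimal when a fee is attached to any action. We show that this persistence can replace closure.

- **Optimality of stationary points.** Theorem 1 interpolates between two cases. One is the main theorem of Bhandari and Russo. The other assumes that each cost in the family is realizable, that its single-period problem *at the optimal cost-to-go function* has no suboptimal stationary points, and that the family can tilt the gradient in every direction.
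- **Rates.** In the new case, Theorem 2 gives gradient dominance, and hence $O(1/t)$ or linear convergence.
- **An exact criterion.** Given realizability and the tilting property, Theorem 3 characterizes the absence of suboptimal stationary points by the topology of the optimal sets. Uniqueness of the optimal parameter for each cost is already enough.
- **Robustness.** If realizability holds up to $\epsilon$, Theorem 4 shows that stationary points are $O(\sqrt\epsilon)$-optimal.

Section 6 verifies the conditions, with explicit polynomial constants, for two classes of infinite-horizon problems.

### 1.2 Limited scope of this work

We study exact gradients and bounded costs. The new case needs a compact parameter set. Closure cannot simply be deleted, and Section 5.2 shows that each of our three substantive conditions is needed. Our quantitative results complement those of Bhandari and Russo for closed classes and do not subsume them.

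### 1.3 Related Literature

**Closure and its relatives.** Scherrer and Geist (2014) and Agarwal et al. (2021) also control approximation errors at suboptimal policies. Sherman et al. (2025) replace closure by gradient dominance of $\ell$, which they assume. DeWeese and Qu (2026) escape poor local optima by changing the gradient to a $k$-step version. Hidden convexity arguments (Zhang et al., 2020; Fatkhullin et al., 2024) start from a convex reparameterization, which our theorems do not require as an input.

**Structured policies.** For finite horizons and non-stationary policies, Bhandari and Russo (2024, Theorem 3) need conditions only at the optimal cost-to-go function. Chen et al. (2024) obtain rates in that setting, and Bäuerle and Döttling (2026) apply them to storage control. These arguments work backward from a last period. Corollary 1 is a counterpart for stationary policies, where there is no last period. Gradient methods for particular base-stock and threshold models are studied by Glasserman and Tayur (1995), Kunnumkal and Topaloglu (2008), and Roy et al. (2019).

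**Sources of the method.** Attaching fees to actions follows Whittle (1988). With one parameter, our tilting condition resembles the positive marginal work condition of Niño-Mora (2001). The fixed-point argument is modeled on classical proofs about Chebyshev sets and suns, including their extension to acyclic sets of nearest points (Klee, 1961; Vlasov, 1973).

## 2 Problem formulation

Consider a Markov decision process (MDP) with Borel state and action spaces, bounded measurable cost $g$, kernel $P$, discount factor $\gamma\in(0,1)$, and initial distribution $\rho$. Let $\Pi$ be the set of measurable stationary policies. Write $PJ(s,a)=\int J\,dP(\cdot\mid s,a)$ and $T^\pi J(s)=(g+\gamma PJ)(s,\pi(s))$. The cost-to-go $J^\pi$ is the fixed point of $T^\pi$, and $Q^\pi=g+\gamma PJ^\pi$.

**Loss function.** Let $\ell(\pi)=(1-\gamma)\int J^\pi d\rho$. The normalized discounted occupancy measure $\eta_\pi$ satisfies $\eta_\pi\ge(1-\gamma)\rho$. For bounded measurable $J$, telescoping gives the performance difference identity (Kakade and Langford, 2002)
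$$\ell(\pi)-(1-\gamma)\int J\,d\rho=\int(T^\pi J-J)\,d\eta_\pi. \tag{1}$$
The single-period objective is $\mathcal B(\pi\mid\eta,J)=\int T^\pi J\,d\eta$.

We search over $\{\pi_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$ closed and convex, and write $\theta$ in place of $\pi_\theta$. Passing to the affine hull, we assume that $\Theta$ has an interior point. Derivatives are taken relative to $\Theta$.

**Cost families.** Fix a bounded measurable map $\phi(s,a)\in\mathbb R^m$ and a convex set $W\subset\mathbb R^m$ containing $0$. Put $g_w=g+\langle w,\phi\rangle$. A subscript $w$ refers to the MDP with cost $g_w$, and is omitted when $w=0$. Occupancy measures do not depend on $w$, so
$$\ell_w(\theta)=\ell(\theta)+\langle w,\Phi(\theta)\rangle,\qquad \Phi(\theta)=\int\phi(s,\pi_\theta(s))\,\eta_\theta(ds).$$
The family is used only in the analysis. Algorithms are run on $\ell$.

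We assume that each $g_w$ has an optimal policy $\pi_w^*\in\Pi$ whose cost-to-go satisfies $T_w^\pi J_w^*\ge J_w^*$ for all $\pi$. The usual measurable selection assumption guarantees this. Let $\ell_w^*=\ell_w(\pi_w^*)$ and $\Theta_w^*=\{\theta\in\Theta:\ell_w(\theta)=\ell_w^*\}$. The following assumption is imposed only where stated.

**Assumption 1.** $\eta_{\pi_w^*}\ll\rho$ for every $w\in W$.

## 3 Background on smooth nonconvex optimization

A point $\theta$ is *stationary* for $f$ if $\langle\nabla f(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. With $\mathcal N(\theta)$ the normal cone of $\Theta$, we measure nonstationarity of $\ell$ by
$$r(\theta)=\min_{\xi\in\mathcal N(\theta)}\|\nabla\ell(\theta)+\xi\|.$$

**Lemma 1** (Hartman and Stampacchia, 1966). *If $K\subset\mathbb R^d$ is nonempty, compact and convex and $F:K\to\mathbb R^d$ is continuous, some $\bar\theta\in K$ satisfies $\langle F(\bar\theta),\theta-\bar\theta\rangle\ge0$ for all $\theta\in K$.*

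*Proof.* Apply Brouwer's theorem to $\theta\mapsto\mathrm{Proj}_K(\theta-F(\theta))$. ∎

The next lemma is standard (compare Karimi et al., 2016; Xiao, 2022). Appendix A has a proof.

**Lemma 2.** *Let $\nabla\ell$ be $L$-Lipschitz, $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\nabla\ell(\theta_t)/L)$, and $E_t=\ell(\theta_t)-\ell^*$. If $\ell-\ell^*\le cr$ on $\Theta$, then $E_t\le\max\{E_0,16Lc^2\}/t$. If $\ell-\ell^*\le cr^2$, then $E_t\le(1+1/(8Lc))^{-t}E_0$.*

## 4 Motivation from a single threshold

Charge a fee $w$ for action 0 in a two-action threshold problem. Then $\Phi(\theta)$ is the discounted frequency of that action. Suppose that $\Phi'>0$, and that the optimal threshold moves continuously from $1$ to $0$ as $w$ increases.

Every interior $\theta$ is then optimal for some fee $w$, so $\ell'(\theta)+w\Phi'(\theta)=0$. If $\ell'(\theta)=0$, that fee is zero and $\theta$ is optimal for the original cost. The argument never examines the improvement of a suboptimal policy.

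In higher dimensions, we replace the intermediate value theorem by Lemma 1.

## 5 General results

### 5.1 Conditions on the single-period problem

Fix a continuous function $\lambda:\Theta\to[0,1]$ with compact support $\Lambda$, possibly empty. Define the *reference cost-to-go* and its single-period objective by
$$J_{w,\theta}=(1-\lambda(\theta))J_w^\theta+\lambda(\theta)J_w^*,\qquad b_{w,\theta}(\pi)=\mathcal B_w(\pi\mid\eta_\theta,J_{w,\theta}).$$
Where $\lambda=0$, this is the policy iteration objective. Where $\lambda=1$, it uses the optimal cost-to-go function. Conditions 0–2 are required for all $w\in W$ and $\theta\in\Theta$.

**Condition 0 (Differentiability).** The loss $\ell_w$ is continuously differentiable. The gradient $V(w,\theta)=\nabla_{\theta'}b_{w,\theta}(\theta')|_{\theta'=\theta}$ exists and is continuous in $(w,\theta)$. If $\lambda(\theta)=0$, the policy gradient formula $V(w,\theta)=\nabla\ell_w(\theta)$ holds.

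**Condition 1 (Greedy policies).** $\inf_{\theta'\in\Theta}b_{w,\theta}(\theta')=\inf_{\pi\in\Pi}b_{w,\theta}(\pi)$.

**Condition 2 (Single-period landscape).** Every stationary point of $\theta'\mapsto b_{w,\theta}(\theta')$ minimizes it over $\Theta$.

**Condition 3 (Tilting).** For every $\theta\in\Lambda$ and unit vector $v$, some $w\in W$ has $\langle\nabla\ell_w(\theta),v\rangle>0$.

When $W=\mathbb R^m$, Condition 3 says that the Jacobian of $\Phi$ has rank $d$ on $\Lambda$. In that case it does not involve $g$.

### 5.2 Optimality of stationary points

**Theorem 1.** *Suppose Conditions 0–3 hold. Unless $\lambda\equiv1$, suppose also that Assumption 1 holds. Then, for every $w\in W$, a point $\theta$ is stationary for $\ell_w$ if and only if $\ell_w(\theta)=\ell_w^*$.*

Take $\lambda\equiv0$ and $W=\{0\}$. Condition 3 is then vacuous, and Conditions 1 and 2 follow from Conditions 1 and 2.A of Bhandari and Russo. Condition 0 follows from their differentiability condition and policy gradient theorem. This recovers their Theorem 1. The opposite choice removes closure.

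**Corollary 1.** *Let $\Theta$ be compact, and let Conditions 0 and 3 hold with $\lambda\equiv1$. Suppose that, for all $w\in W$ and $\theta\in\Theta$, the class contains an optimal policy for $g_w$ (up to an $\eta_\theta$-null set) and $\mathcal B_w(\cdot\mid\eta_\theta,J_w^*)$ has no suboptimal stationary points. Then every stationary point of every $\ell_w$ is globally optimal.*

None of Conditions 1–3 can be dropped, even with $\lambda\equiv1$. In the two-state example of Bhandari and Russo, $\theta$ is the probability of moving right and every $b_{w,\theta}$ is affine. With $W=\{0\}$, only Condition 3 fails. With an arbitrary real fee for moving right, $\Phi(\theta)=\theta$ and only Condition 1 fails. For a one-state problem with action $\theta\in[0,1]$, arbitrary linear fees, and a smooth cost with a bad local minimum, only Condition 2 fails.

**Proof of Theorem 1.** We use two lemmas. The first turns single-period stationarity into optimality.

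**Lemma 3.** *Under the hypotheses of Theorem 1, if $\langle V(w,\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$, then $\theta\in\Theta_w^*$.*

*Proof.* Drop the subscript $w$, and write $J=J_{w,\theta}$ and $\lambda=\lambda(\theta)$. By Conditions 1 and 2, $\pi_\theta$ minimizes $\mathcal B(\cdot\mid\eta_\theta,J)$ over $\Pi$. Therefore
$$T^\theta J\le T^{\pi^*}J\qquad\eta_\theta\text{-a.e.},$$
since otherwise we could improve $\pi_\theta$ by switching to $\pi^*$ where the inequality fails.

If $\lambda=1$, this says $T^\theta J^*\le J^*$ almost everywhere, and (1) gives $\ell(\theta)\le\ell^*$.

If $\lambda<1$, note that $T^\theta J=(1-\lambda)J^\theta+\lambda T^\theta J^*\ge J$. Because $\eta_{\pi^*}\ll\rho\ll\eta_\theta$, we have $T^{\pi^*}J\ge J$ almost everywhere under $\eta_{\pi^*}$. By (1),
$$0\le\ell^*-(1-\gamma)\int J\,d\rho=(1-\lambda)(\ell^*-\ell(\theta)).\qquad∎$$

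Next suppose $\Lambda\ne\emptyset$. By Condition 3, the open sets $\{(\theta,v):\langle\nabla\ell_w(\theta),v\rangle>0\}$ cover the product of $\Lambda$ and the unit sphere. Compactness gives $w^1,\dots,w^n\in W$ and $\sigma,\delta>0$ such that
$$\max_i\langle\nabla\ell_{w^i}(\theta),v\rangle>\sigma\qquad\text{for all }\theta\in\Lambda_\delta,\ \|v\|=1, \tag{2}$$
where $\Lambda_\delta=\{\theta\in\Theta:\operatorname{dist}(\theta,\Lambda)\le\delta\}$.

The second lemma assigns to every point except a given stationary one a cost for which it is not stationary. Gradients are always taken with the subscript held fixed.

**Lemma 4.** *If $\theta_0\in\Lambda$ is stationary for $\ell$, there is a continuous $\omega:\Lambda_\delta\to W$ with $\omega(\theta_0)=0$ and*
$$\langle\nabla\ell_{\omega(\theta)}(\theta),\theta-\theta_0\rangle>0\qquad\text{for }\theta\ne\theta_0. \tag{3}$$

*Proof.* For $\theta\ne\theta_0$, put $v=(\theta-\theta_0)/\|\theta-\theta_0\|$. Let $\bar w(\theta)$ be the average of the $w^i$ with weights proportional to $(\langle\nabla\ell_{w^i}(\theta),v\rangle-\sigma)_+$. By (2), it is well defined, continuous and bounded, and $\langle\nabla\ell_{\bar w(\theta)}(\theta),v\rangle\ge\sigma$.

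Given a continuous $\beta\ge0$ with $\beta(\theta_0)=0$, set
$$t=\frac{\beta}{\beta+\sigma},\qquad \omega=t\bar w,\qquad\omega(\theta_0)=0.$$
Then $\omega$ is continuous and takes values in $W$. We have $\ell_\omega=(1-t)\ell+t\ell_{\bar w}$ and $t\sigma=(1-t)\beta$. Since $\langle\nabla\ell(\theta_0),v\rangle\ge0$,
$$\langle\nabla\ell_{\omega(\theta)}(\theta),v\rangle\ge(1-t)\big(\beta(\theta)-\|\nabla\ell(\theta)-\nabla\ell(\theta_0)\|\big). \tag{4}$$
Choose $\beta(\theta)=\|\nabla\ell(\theta)-\nabla\ell(\theta_0)\|+\|\theta-\theta_0\|$. ∎

*Proof of Theorem 1.* Optimal points are stationary. For the converse, translating $W$ lets us assume $w=0$. Let $\theta_0$ be stationary for $\ell$. If $\theta_0\notin\Lambda$, then $V(0,\theta_0)=\nabla\ell(\theta_0)$ and Lemma 3 applies.

Otherwise take $\omega$ from Lemma 4. Put $\chi(\theta)=(1-\operatorname{dist}(\theta,\Lambda)/\delta)_+$ and
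$$F(\theta)=\chi(\theta)V(\omega(\theta),\theta)+(1-\chi(\theta))(\theta-\theta_0),$$
where the first term is zero outside $\Lambda_\delta$. This field is continuous on $\Theta$. Let $K$ be the intersection of $\Theta$ with a closed ball whose interior contains $\Lambda$, and take $\bar\theta$ from Lemma 1. In particular, $\langle F(\bar\theta),\bar\theta-\theta_0\rangle\le0$.

Outside $\Lambda$ we have $V(w,\theta)=\nabla\ell_w(\theta)$, so (3) gives $\langle F(\theta),\theta-\theta_0\rangle>0$ there. Hence $\bar\theta\in\Lambda$ and $F(\bar\theta)=V(\omega(\bar\theta),\bar\theta)$. Since $\bar\theta$ is interior to the ball, the inequality of Lemma 1 extends to all of $\Theta$.

By Lemma 3, $\bar\theta$ is optimal for the cost $g_{\omega(\bar\theta)}$. It is therefore stationary for $\ell_{\omega(\bar\theta)}$, and (3) forces $\bar\theta=\theta_0$. As $\omega(\theta_0)=0$, the point $\theta_0$ is optimal for $g$. ∎

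### 5.3 Convergence rates for policy gradient methods

A nearly stationary point is exactly stationary for a nearby cost, and so exactly optimal for that cost. This yields gradient dominance. When $\Lambda=\Theta$, use (2) to define
$$M=\max_i\max_{\theta\in\Theta}\|\nabla\ell_{w^i}(\theta)\|,\qquad C=M/\sigma.$$

**Theorem 2.** *Suppose Conditions 0–3 hold with $\lambda\equiv1$, and let $\theta\in\Theta$.*

*(a) If $\theta$ is stationary for $\ell_w$, $w\in W$, then $\ell(\theta)-\ell^*\le\langle w,\Phi(\theta^*)-\Phi(\theta)\rangle$ for every $\theta^*\in\Theta^*$.*

*(b) $\ell(\theta)-\ell^*\le C\,r(\theta)\operatorname{dist}(\theta,\Theta^*)$.*

*(c) If $\mathcal B(\theta\mid\rho,J^*)-\int J^*d\rho\ge\frac\mu2\operatorname{dist}(\theta,\Theta^*)^2$ with $\mu>0$, then $\ell(\theta)-\ell^*\le\dfrac{2C^2}{(1-\gamma)\mu}\,r(\theta)^2$.*

*Proof.* The set $\Theta^*$ is nonempty by compactness and Theorem 1. Part (a) rearranges $\ell_w(\theta)\le\ell_w(\theta^*)$.

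For (b), we may assume $r=r(\theta)>0$. Take $\xi\in\mathcal N(\theta)$ attaining $r$. By (2) and separation, the convex hull of the $\nabla\ell_{w^i}(\theta)$ contains the ball of radius $\sigma$ about zero. Choose a convex combination $\bar w$ of the $w^i$ with
$$\nabla\ell_{\bar w}(\theta)=-\sigma(\nabla\ell(\theta)+\xi)/r.$$
For $t=r/(r+\sigma)$, we get $\nabla\ell_{t\bar w}(\theta)=-(1-t)\xi$. Thus $\theta$ is stationary for $\ell_{t\bar w}$ and minimizes it. Consequently
$$(1-t)(\ell(\theta)-\ell^*)\le t\big(\ell_{\bar w}(\theta^*)-\ell_{\bar w}(\theta)\big)\le tM\|\theta-\theta^*\|.$$
Since $t/(1-t)=r/\sigma$, this proves (b).

For (c), identity (1) and $\eta_\theta\ge(1-\gamma)\rho$ give $\ell(\theta)-\ell^*\ge\frac{(1-\gamma)\mu}{2}\operatorname{dist}(\theta,\Theta^*)^2$. Substitute this into (b). ∎

If $\nabla\ell$ is Lipschitz, Lemma 2 gives an $O(1/t)$ rate from (b). It gives a linear rate when the hypothesis of (c) holds throughout $\Theta$.

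### 5.4 Beyond the single-period landscape: an exact criterion

Condition 2 can be weakened to a necessary and sufficient condition. Call a nonempty compact subset of $\Theta$ *cell-like* if it can be contracted to a point within each of its neighborhoods in $\Theta$. Points, compact convex sets and compact contractible sets are cell-like.

**Theorem 3.** *Let $\Theta$ be compact. Suppose that every $\ell_w$ is continuously differentiable, every $\Theta_w^*$ is nonempty, and Condition 3 holds with $\Lambda=\Theta$. The following are equivalent:*

1. *For every $w\in W$, every stationary point of $\ell_w$ is globally optimal.*
2. *For every $w\in W$, the set $\Theta_w^*$ is cell-like.*

The proof is in Appendix A. By (1), $\Theta_w^*$ consists of the parameters whose policies are greedy for $J_w^*$ almost everywhere under their own occupancy measure. The second statement therefore concerns only the solutions of the optimal single-period problem.

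## 6 Examples

Both propositions below are proved in Appendix B.

### Monotone MDPs with threshold policies

**Example 2.** The state is $(z,x)\in Z\times[0,1]$, with $Z$ a finite set of contexts, and the actions are $0,\dots,k$. Write $\Delta_jq(z,x)=q(z,x,j-1)-q(z,x,j)$. Call $q$ *monotone* if $q(z,\cdot,k)$ and all $\Delta_jq(z,\cdot)$ are nondecreasing.

Assume that $g$ is monotone, and that $PJ$ is monotone whenever $J$ is bounded and nondecreasing in $x$. These are the classical hypotheses for monotone optimal policies (Serfozo, 1976; Puterman, 1994). Assume also that $g$ and the densities of $\rho$ and $P$ are Lipschitz in their continuous arguments, and that the density of $\rho$ is at least $\rho_{\min}>0$. The policies are
$$\pi_\theta(z,x)=\#\{j:x>\theta_{z,j}\},\qquad 0\le\theta_{z,1}\le\dots\le\theta_{z,k}\le1.$$

This class includes machine replacement with stochastically increasing wear. It also includes Example 1.

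**Proposition 1.** *In Example 2, Corollary 1 applies, $\nabla\ell$ is Lipschitz, and*
$$\ell(\theta)-\ell^*\le\frac{2\sqrt k}{(1-\gamma)^2\rho_{\min}}\,r(\theta).$$

Together with Example 1, this shows that Theorem 1 is strictly more general than the theorem of Bhandari and Russo.

### Serial inventory systems with echelon base-stock policies

**Example 3.** We use the model of Clark and Scarf (1960) with Markov-modulated demand (Chen and Song, 2001) and a carry-over factor $\alpha\in(0,1)$. The context $z$ follows a finite Markov chain. Given $z$, demand $D\in[0,\bar D]$ is independent of the next context and has a density of bounded variation.

Let $U>0$ and $I=[-\alpha\bar D/(1-\alpha),U]$. The echelon inventories $x_1\le\dots\le x_N$ lie in $I$, and $x_{N+1}=U$. An action chooses $y_j\in[x_j,x_{j+1}]$ for each $j$. It costs $\sum_jh_{z,j}(y_j)$, where each $h_{z,j}$ is convex with Lipschitz derivative. The next inventories are $\alpha(y_j-D)$. For $\theta\in I^{Z\times N}$, the policy chooses
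$$y_j=\operatorname{median}(x_j,\theta_{z,j},x_{j+1}).$$

For $t$ interior to $I$, let $\zeta^\eta_{z,j}(t)$ be the $\eta$-probability that the context is $z$ and $x_j<t<x_{j+1}$. Assume that each $\zeta^\rho_{z,j}$ is Lipschitz and at least $\rho_{\min}>0$. For example, choose $z$ and $j$ uniformly, and start the first $j$ inventories at the bottom of $I$ and the others at the top.

**Proposition 2.** *In Example 3, Corollary 1 applies, $\nabla\ell$ is Lipschitz, and*
$$\ell(\theta)-\ell^*\le\frac{2\sqrt N}{(1-\gamma)^2\rho_{\min}}\,r(\theta)\operatorname{dist}(\theta,\Theta^*).$$

The restriction $\alpha<1$ keeps the state space compact. The constant does not depend on $\alpha$, the costs, or the demand laws.

## 7 Approximate realizability

We now allow an error in Condition 1, measured only at optimal cost-to-go functions.

**Theorem 4.** *Suppose Conditions 0, 2 and 3 hold with $\lambda\equiv1$, and that*
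$$\inf_{\theta'\in\Theta}\mathcal B_w(\theta'\mid\eta_\theta,J_w^*)\le\int J_w^*\,d\eta_\theta+\epsilon\qquad\text{for all }w\in W,\ \theta\in\Theta.$$
*Let $\nabla\ell$ and the $\nabla\ell_{w^i}$ in (2) be $L$-Lipschitz, and let $R$ be the diameter of $\Theta$. If $\epsilon\le\sigma^2/(32L)$, every stationary point $\theta_0$ of $\ell$ satisfies*
$$\ell(\theta_0)-\ell^*\le7\epsilon+6CR\sqrt{L\epsilon}.$$

*Proof.* For any continuous $\omega:\Theta\to W$, apply Lemma 1 to $V(\omega(\theta),\theta)$. By Condition 2 and (1), the resulting point $\bar\theta$ is $\epsilon$-optimal for $\ell_{\omega(\bar\theta)}$. Taking $\omega\equiv0$ gives a point $\theta'$ with $\ell(\theta')\le\ell^*+\epsilon$.

Now take $\omega=t\bar w$ from the proof of Lemma 4, with $\beta(\theta)=2L\|\theta-\theta_0\|$. If $\bar\theta=\theta_0$, we are done. Otherwise put $\tau=\|\bar\theta-\theta_0\|$ and evaluate $t,\bar w,v$ at $\bar\theta$. By (4),
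$$\langle\nabla\ell_{t\bar w}(\bar\theta),v\rangle\ge(1-t)L\tau=t\sigma/2.$$
A step of length $(1-t)\tau$ toward $\theta_0$ is feasible and lowers $\ell_{t\bar w}$ by at least $t^2\sigma^2/(8L)$. Hence $t\le\sqrt{8L\epsilon}/\sigma\le1/2$, and $\tau\le t\sigma/L\le\sqrt{8\epsilon/L}$.

Comparing $\bar\theta$ with $\theta'$ under $\ell_{t\bar w}$ gives $(1-t)(\ell(\bar\theta)-\ell(\theta'))\le\epsilon+tMR$. Thus
$$\ell(\bar\theta)\le\ell^*+3\epsilon+6CR\sqrt{L\epsilon}.$$
Finally, stationarity of $\theta_0$ and smoothness give $\ell(\theta_0)\le\ell(\bar\theta)+L\tau^2/2\le\ell(\bar\theta)+4\epsilon$. ∎

## 8 Conclusion

Conditions on optimal policies can exclude suboptimal stationary points, provided they hold across a sufficiently rich convex family of costs. This lets classical structural theorems be used where closure under policy improvement fails. Removing compactness from Corollary 1, and determining whether the order $\sqrt\epsilon$ in Theorem 4 is sharp, remain open.

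## A Omitted proofs

### Proof of Lemma 2

Smoothness and the optimality condition for the projection give
$$E_t-E_{t+1}\ge\tfrac L2\|\theta_{t+1}-\theta_t\|^2,\qquad r(\theta_{t+1})\le2L\|\theta_{t+1}-\theta_t\|.$$
Thus $E_t-E_{t+1}\ge r(\theta_{t+1})^2/(8L)$, which gives the linear rate.

For the other rate, let $A=\max\{E_0,16Lc^2\}$, so that $E_t\ge E_{t+1}+2E_{t+1}^2/A$. If $t\ge1$ and $E_{t+1}>A/(t+1)$, then $E_t>A(t+3)/(t+1)^2\ge A/t$. Induction from $E_1\le A$ finishes the proof. ∎

### Proof of Theorem 3

**2 implies 1.** We use the theorem of Eilenberg and Montgomery (1946): a set-valued self-map of a nonempty compact convex subset of $\mathbb R^d$ has a fixed point if its graph is closed and its values are nonempty and acyclic in rational Čech homology. Cell-like sets are acyclic, by continuity of Čech homology.

After translating $W$, let $\theta_0$ be stationary for $\ell$. Take $\omega$ from Lemma 4, whose proof uses only Condition 3 and continuous differentiability. The map
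$$\theta\mapsto\Theta^*_{\omega(\theta)}=\operatorname*{argmin}_{\Theta}\ell_{\omega(\theta)}$$
has closed graph and cell-like values. It therefore has a fixed point $\bar\theta$. That point is stationary for $\ell_{\omega(\bar\theta)}$, so (3) gives $\bar\theta=\theta_0$. Hence $\theta_0\in\Theta^*$.

**1 implies 2.** Again take $w=0$. Put $E=\ell-\ell^*$ and fix $\epsilon>0$. The continuous field $u(\theta)=\mathrm{Proj}_\Theta(\theta-\nabla\ell(\theta))-\theta$ satisfies $\langle\nabla\ell,u\rangle\le-\|u\|^2$ and vanishes only on $\Theta^*$. By compactness, there are $c>0$ and $a\in(0,1]$ such that
$$\ell(\theta+su(\theta))\le\ell(\theta)-cs\qquad\text{whenever }E(\theta)\ge\epsilon/2,\ 0\le s\le a.$$

Let $\chi:\Theta\to[0,1]$ be continuous, equal to zero on $\{E\le\epsilon/2\}$ and to one on $\{E\ge\epsilon\}$. The map $\Psi(\theta)=\theta+a\chi(\theta)u(\theta)$ sends $\Theta$ continuously into itself and fixes $\Theta^*$ pointwise. It never increases $\ell$, and lowers it by at least $ca$ on $\{E\ge\epsilon\}$. Some iterate $\Psi^p$ therefore maps $\Theta$ into $\{E\le\epsilon\}$.

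For a fixed $\theta^*\in\Theta^*$, the homotopy $(\theta,s)\mapsto\Psi^p((1-s)\theta+s\theta^*)$ contracts $\Theta^*$ within $\{E\le\epsilon\}$. Every neighborhood of $\Theta^*$ contains such a sublevel set. ∎

## B Example details

In both examples $W=\mathbb R^d$, with one fee for each parameter. For an array $e$, write $|e|=\max_z\sum_j|e_{z,j}|$. Total variation of a function is denoted by $\operatorname{Var}$.

### B.1 Monotone MDPs: proof of Proposition 1

Take $\langle w,\phi(z,x,a)\rangle=\sum_{j>a}w_{z,j}$. This does not depend on $x$, so every $g_w$ is monotone. For any $q$,
$$q(z,x,\pi_\theta(z,x))=q(z,x,k)+\sum_j\Delta_jq(z,x)\mathbf 1\{x\le\theta_{z,j}\}. \tag{5}$$

**Condition 0.** If $p$ is the transition density, the occupancy density satisfies
$$\eta_\theta(s')=(1-\gamma)\rho(s')+\gamma\int p(s'\mid s,\pi_\theta(s))\eta_\theta(s)\,ds.$$
It is therefore bounded, at least $(1-\gamma)\rho_{\min}$, and Lipschitz in the state, uniformly in $\theta$.

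The policies $\pi_\theta$ and $\pi_{\theta'}$ differ on a set of measure at most $\|\theta-\theta'\|_1$. Subtracting their balance equations gives
$$\|\eta_\theta-\eta_{\theta'}\|_1\le\gamma\|\eta_\theta-\eta_{\theta'}\|_1+O(\|\theta-\theta'\|).$$
Substituting back shows that $\eta_\theta$ is Lipschitz in $\theta$ in the supremum norm. Subtracting Bellman equations shows the same for $Q_w^\theta$. Both $Q_w^\theta$ and $Q_w^*$ are Lipschitz in $x$, and $Q_w^*$ is Lipschitz in $w$ in the supremum norm.

By (5), and by (1) with $J=J_w^\theta$,
$$V_{z,j}(w,\theta)=(\eta_\theta\,\Delta_jQ_w^*)(z,\theta_{z,j}),\qquad \partial_{z,j}\ell_w(\theta)=(\eta_\theta\,\Delta_jQ_w^\theta)(z,\theta_{z,j}). \tag{6}$$
This gives Condition 0 and Lipschitz continuity of $\nabla\ell$.

**Condition 1.** Value iteration from zero keeps the cost-to-go nondecreasing in $x$. Hence $Q_w^*$ is monotone. For $a<a'$, the difference $Q_w^*(z,x,a)-Q_w^*(z,x,a')$ is nondecreasing in $x$. The smallest optimal action is therefore nondecreasing in $x$, and agrees with a threshold policy outside a finite set.

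**Condition 2.** Fix $\eta=\eta_\theta$ and put $H_z(x)=\int_0^x\eta(z,y)\,dy$. The substitution $u_{z,j}=H_z(\theta'_{z,j})$ is a diffeomorphism from $\Theta$ onto the convex set $\{0\le u_{z,1}\le\dots\le u_{z,k}\le H_z(1)\}$, and it preserves stationarity. By (5), $\mathcal B_w(\theta'\mid\eta,J_w^*)$ is separable in $u$, with nondecreasing partial derivatives $\Delta_jQ_w^*(z,H_z^{-1}(u_{z,j}))$. It is thus convex in $u$, so its stationary points are minimizers.

**Condition 3.** Fix $\theta$ and $w$. Let $q$ and $J$ be the Q-function and cost-to-go of $\pi_\theta$ for the cost $\langle w,\phi\rangle$ alone. Put $e_{z,j}=\Delta_jq(z,\theta_{z,j})$. By (6),
$$\partial_{z,j}\langle w,\Phi(\theta)\rangle=\eta_\theta(z,\theta_{z,j})\,e_{z,j}. \tag{7}$$
With $\theta_{z,0}=0$ and $\theta_{z,k+1}=1$, define
$$\nu=\max_z\Big[\sum_{a=0}^k\operatorname{Var}\big(q(z,\cdot,a);[\theta_{z,a},\theta_{z,a+1}]\big)+\sum_j|e_{z,j}|\Big]<\infty.$$
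The bracket is the variation of $q$ along the staircase $\{(x,a):\theta_{z,a}\le x\le\theta_{z,a+1}\}$. This staircase contains the graph of $\pi_\theta(z,\cdot)$, so $\operatorname{Var}J(z,\cdot)\le\nu$.

Take a Jordan decomposition $J=J_1-J_2$ into functions nondecreasing in $x$. Then $\bar J=J_1+J_2$ increases by at most $\nu$ in each context. Since $PJ_1$ and $PJ_2$ are monotone, for $x\le x'$ we have
$$|q(z,x',a)-q(z,x,a)|\le\gamma\big[P\bar J(z,x',a)-P\bar J(z,x,a)\big]\le\gamma\big[P\bar J(z,x',0)-P\bar J(z,x,0)\big].$$
Applying the assumption on $P$ to plus and minus the indicator of a context shows that the law of the next context does not depend on $x$. Hence $P\bar J(z,1,0)-P\bar J(z,0,0)\le\nu$. Summing along the staircase yields $\nu\le\gamma\nu+|e|$.

Each $q(z,\cdot,a)$ oscillates by at most $\gamma\nu$, and every action occurs on the staircase. Therefore
$$|q(s,a)-J(s)|\le(1+\gamma)\nu\le\frac{2|e|}{1-\gamma}\qquad\text{for all }s,a. \tag{8}$$
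If $e=0$, then $q(s,a)=J(s)$ for every $a$. Action $k$ has no fee, so $J=\gamma PJ(\cdot,k)$ and $J=0$. It follows that $q=0$ and $w=0$. By (7), the linear map $w\mapsto\nabla\langle w,\Phi(\theta)\rangle$ is injective, hence invertible.

**The bound.** Take $\xi$ attaining $r(\theta)$, and choose $w$ with $\nabla\langle w,\Phi(\theta)\rangle=-(\nabla\ell(\theta)+\xi)$. Then $\theta$ is stationary for $\ell_w$, and (7) gives $|e|\le\sqrt k\,r(\theta)/((1-\gamma)\rho_{\min})$. By Theorem 2(a), (1) and (8),
$$\ell(\theta)-\ell^*\le\int\big[q(s,\pi_{\theta^*}(s))-J(s)\big]\,\eta_{\theta^*}(ds)\le\frac{2|e|}{1-\gamma}.\qquad∎$$

### B.2 Serial systems: proof of Proposition 2

Take $\langle w,\phi(z,x,y)\rangle=\sum_jw_{z,j}y_j$. We use the following identity, valid for any $G$ and $a\le b$:
$$G(\operatorname{median}(a,t,b))=G(a\vee t)+G(b\wedge t)-G(t). \tag{9}$$

**Q-functions.** Write $X=\alpha(y-D)$ and let $z'$ be the next context. Consider, for $y\in I$,
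$$u_{z,j}(y)=h'_{z,j}(y)+w_{z,j}+\gamma\alpha\,\mathbb E\big[u_{z',j}(X)\mathbf 1\{X>\theta_{z',j}\}+u_{z',j-1}(X)\mathbf 1\{X<\theta_{z',j-1}\}\big], \tag{10}$$
where the last term is absent for $j=1$.

Solving in the order $j=1,\dots,N$, each step is a contraction. There is thus a unique bounded solution, and it is bounded uniformly in $\theta$. It is Lipschitz in $y$ because the demand densities have bounded variation. It is Lipschitz in $\theta$ because they are bounded.

Let $G_{z,j}$ be a primitive of $u_{z,j}$. By (9), integrating (10) shows that $\sum_jG_{z,j}(y_j)$ solves the Bellman equation for $Q_w^\theta$ up to a function of $z$. Hence $Q_w^\theta$ equals this sum plus a function of $z$.

**Condition 1.** Replace the bracket in (10) by $\max\{u_{z',j}(X),0\}+\min\{u_{z',j-1}(X),0\}$. The same contraction argument gives a solution $u^*$ that is nondecreasing in $y$ and continuous in $(y,w)$. Its primitives $G^*_{z,j}$ are convex.

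Let $\theta^*_{z,j}$ minimize $G^*_{z,j}$ on $I$. Then $u^*$ solves (10) at $\theta^*$. The policy $\pi_{\theta^*}$ minimizes each $G^*_{z,j}$ on $[x_j,x_{j+1}]$. It is thus greedy for its own Q-function, and is optimal.

**Condition 0.** Given $(z,y)$, the probability of the event defining $\zeta_{z',j}(t)$ in the next period is Lipschitz in $(y,t)$. Under common initial states, contexts and demands, the actions of $\pi_\theta$ and $\pi_{\theta'}$ differ by at most $\|\theta-\theta'\|_\infty$ in every period, because medians are nonexpansive.

It follows that $\zeta^{\eta_\theta}_{z,j}(t)$ is Lipschitz in $(\theta,t)$ and at least $(1-\gamma)\rho_{\min}$. Extend it continuously to the endpoints of $I$. Differentiating the single-period objective, and using (1) with $J=J_w^\theta$, gives
$$\partial_{z,j}\mathcal B_w(\theta'\mid\eta_\theta,J_w^*)=(\zeta^{\eta_\theta}_{z,j}\,u^*_{z,j})(\theta'_{z,j}),\qquad \partial_{z,j}\ell_w(\theta)=(\zeta^{\eta_\theta}_{z,j}\,u_{z,j})(\theta_{z,j}). \tag{11}$$
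Condition 0 and Lipschitz continuity of $\nabla\ell$ follow.

**Condition 2.** The set $\Theta$ is a box and $\zeta>0$. By (11), every coordinate of a stationary point of the single-period objective minimizes the corresponding convex function $G^*_{z,j}$. Such a point defines a greedy policy.

**Condition 3.** Now let $u$ solve (10) with $h=0$. Put $e_{z,j}=u_{z,j}(\theta_{z,j})$ and $\nu=\max_z\sum_j\operatorname{Var}u_{z,j}<\infty$. For a continuous function $f$ on $I$,
$$\operatorname{Var}(f\mathbf 1\{\cdot>t\})+\operatorname{Var}(f\mathbf 1\{\cdot<t\})\le\operatorname{Var}f+2|f(t)|.$$
Neither averaging nor composition with $y\mapsto\alpha(y-D)$ increases variation. Taking variations in (10) and summing over $j$ therefore gives $\nu\le\gamma(\nu+2|e|)$. Consequently
$$\max_z\sum_j\|u_{z,j}\|_\infty\le\nu+|e|\le\frac{2|e|}{1-\gamma}. \tag{12}$$
If $e=0$, then $u=0$, and (10) gives $w=0$. By (11), the map $w\mapsto\nabla\langle w,\Phi(\theta)\rangle$ is invertible.

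**The bound.** Choose $w$ as at the end of B.1. Then (11) gives $|e|\le\sqrt N\,r(\theta)/((1-\gamma)\rho_{\min})$. For any $\theta^*\in\Theta^*$, the actions of $\pi_\theta$ and $\pi_{\theta^*}$ at a given state differ by at most $\|\theta-\theta^*\|_\infty$. Theorem 2(a), (1) and (12) yield
$$\ell(\theta)-\ell^*\le\frac{2|e|}{1-\gamma}\,\|\theta-\theta^*\|_\infty.$$
Minimizing over $\theta^*\in\Theta^*$ completes the proof. ∎
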